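# A convolution theorem for MCMC draws of a categorical variable that have not converged

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference distributions for Markov chain Monte Carlo (MCMC) convergence diagnostics are usually derived for chains that have mixed. In this paper the distribution is derived for reversible samplers that may be metastable, stuck or reducible. The error in the category frequencies is shown to behave like the Gaussian error reported by a fitted Markov chain, or by batch means, plus a remainder. The Gaussian factor is independent of both the remainder and the reported variance. No mixing or ergodicity is assumed, and the categorical variable need not be Markov. The numbers of categories and segments are fixed, certain observed matrices must be large and well conditioned, and the run must lose little relative entropy compared with the size of these matrices. The approximation is finite-sample and holds on bounded convex sets. Up to its error, the resulting chi-squared diagnostics pass no more often than their nominal rate. For independent, identically distributed runs they attain that rate only if the error bars of one run have nominal coverage of some fixed point. Within-chain comparisons are covered for the fitted chain only. For the fitted chain, the entropy condition is sharp and reversibility cannot be dropped.

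*Keywords:* Reversible Markov chain, chi-squared, batch means, relative entropy

## 1 Introduction

Posterior probabilities of models, of mixture sizes and of other categorical parameters are estimated by their frequencies in MCMC output. Convergence is assessed by comparing these frequencies between segments of the output and dividing the discrepancy by an estimated standard error. The ratio is calibrated under the assumption that the sampler has mixed, although a diagnostic matters most when that assumption is false. Slow movement enlarges the discrepancy, but it also enlarges the estimated standard error, and the two are dependent. It is therefore unclear even whether a poor sampler can pass more often than a good one.

Deonovic and Smith (2017) propose chi-squared diagnostics for categorical draws that account for dependence through a fitted autoregressive model or transition matrix. They regard reversibility as the one essential assumption, and they argue that the safe error for a diagnostic is to ask for more iterations. Their limit theorem, however, concerns NDARMA processes with known dependence parameters. What reversibility alone implies for such a diagnostic is left open.

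The answer obtained here is the approximation in distribution

$$
S\approx V^{1/2}G+R. \tag{1}
$$

Here $S$ is the vector of category counts, scaled by the batch length, and $V$ is its estimated covariance. The vector $G$ is standard normal and independent of $(V,R)$. Under the conditions of Section 2, failure to converge can thus add to the reported Gaussian error but cannot cancel any of it. The error bound depends on the sampler only through the relative entropy lost during the run.

### 1.1 Other methods

The diagnostics of Geweke (1992) and Gelman and Rubin (1992) rest on normal approximations. Tavaré and Altham (1983) find the limit of Pearson's statistic for a fixed Markov chain. For a fixed ergodic reversible chain with finite asymptotic variance, normality follows from Kipnis and Varadhan (1986); see Brown, Rosenthal and Zhou (2026) for recent developments. Flegal and Jones (2010) and Atchadé (2016) justify the associated error bars. These results let the run length grow with the sampler held fixed, so they do not describe a run that is too short for its sampler.

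Several results apply away from equilibrium. Rabinovich et al. (2020) obtain concentration when the monitored function has mixed, even if the chain has not. Margossian et al. (2021) study nonstationary chains through a decomposition of variance. Fan and Shao (2018) give normal approximations for self-normalized martingales whose conditional variance concentrates. In the present setting the monitored function need not mix, $V$ need not concentrate, and there may be no central limit theorem.

The form of (1) is that of the convolution theorem of Hájek (1970). Greenwood and Wefelmeyer (1999) develop the corresponding efficiency theory at a fixed ergodic reversible chain, and the score used below is of the type arising there. For such a chain, the fact that a fitted Markov chain cannot overstate the asymptotic variance follows from the classical variational formula for that variance. Those arguments require ergodic averages to converge. Here they are replaced by an identity that compares runs of two different lengths.

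The proof also uses forward and backward martingales (Lyons and Zheng, 1988) and Gaussian integration by parts (Stein, 1972). That precision must be paid for with entropy is the theme of thermodynamic uncertainty relations (Barato and Seifert, 2015). Liu et al. (2024) use small entropy loss as a substitute for mixing in the analysis of algorithms.

Section 2 defines the diagnostics and states the results. Section 3 shows in what sense they are sharp, and Section 4 discusses their limits. Proofs of the results of Section 2 are in the supplementary material.

## 2 Methods

Let $Z_t$ be a Markov chain on a standard Borel space that is reversible with respect to a probability distribution $\Pi$. The categorical variable $X_t\in\{1,\ldots,r\}$ is a measurable function of $Z_t$. Put $d=r-1$. Let $f_1,\ldots,f_d$ be the unit vectors of $\mathbb R^d$, and let $f_r=0$. Write $z^{\otimes2}=zz^\top$.

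There are $s$ segments, each consisting of $m$ batches of $b$ steps. Number the draws of a segment from $0$ to $mb$, and share each boundary draw equally between adjacent batches. Define

$$
U_k=\frac1{2b}\sum_{t=(k-1)b}^{kb-1}\bigl(f_{X_t}+f_{X_{t+1}}\bigr),\qquad
S=\sum_{k=1}^mU_k=m\hat p,\qquad
C=\sum_{k=1}^m(U_k-\hat p)^{\otimes2}.
$$

Thus $\hat p$ lists the frequencies of the first $d$ categories. A subscript $i$ indicates the segment when needed.

The first draw of each segment is assumed to have finite relative entropy with respect to $\Pi$. The *entropy loss* $H$ is the largest value, over the segments, of

$$
\mathrm{KL}\{\mathrm{law}(Z_0)\,\|\,\Pi\}-\mathrm{KL}\{\mathrm{law}(Z_{mb})\,\|\,\Pi\}.
$$

Small $H$ does not imply convergence. It is zero for a stationary chain, and also for a chain that has equilibrated inside a closed set of negligible posterior probability. It never exceeds the initial relative entropy. On a finite state space $\Omega$, the loss of a segment is at most

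$$
\log|\Omega|+\mathrm E\{\log\Pi(Z_{mb})-\log\Pi(Z_0)\}.
$$

For a sampler on subsets of predictors, this is $\log2$ times the number of predictors plus the expected gain in log posterior.

Both methods below estimate the covariance of $S$ by

$$
V=CJ^{-1}C,
$$

with different choices of $J$.

### 2.1 Method 1: Fitted Transition Matrix

Take $b=1$. Let $n_{jl}$ be the average of the numbers of transitions from $j$ to $l$ and from $l$ to $j$, and let $n_j=\sum_l n_{jl}$. The fitted chain has transition probabilities $n_{jl}/n_j$ and is reversible. Set

$$
\hat\beta(j)=\sum_l\frac{n_{jl}}{n_j}\,\frac{f_j+f_l}{2},\qquad
J=\sum_{j,l}n_{jl}\Bigl\{\frac{f_j+f_l}{2}-\hat\beta(j)\Bigr\}^{\otimes2}.
$$

In an orthonormal eigenbasis of the fitted chain, $C$ and $J$ are diagonal, with entries $m(1+\lambda)/2$ and $m(1-\lambda^2)/4$. Hence $V$ has entries $m(1+\lambda)/(1-\lambda)$ and is the asymptotic covariance of $S$ under the fitted chain. For $r=2$ this is the correction in the Weiß procedure of Deonovic and Smith, apart from end effects and pooling.

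### 2.2 Method 2: Batch Means

Take any $b\ge1$ and set $J=C$. Then $V=C$ is the batch means estimate. For this method put $\hat\beta(j)=\hat p$ for all $j$.

### 2.3 Distribution of the Statistics

Stack the $S_i$ into a vector $S$, and the $V_i$ into a block diagonal matrix $V$. Three statistics $T\in\mathbb R^\nu$ are considered.

**(a) Error of one run.** Here $s=1$, $\nu=d$ and $T=V^{-1/2}(S-mq)$ for a fixed $q\in\mathbb R^d$. The confidence region of level $1-\alpha$ is $\{q:|T|^2\le\chi^2_{d,1-\alpha}\}$.

**(b) Between-chain comparison.** The segments come from $s\ge2$ independent runs, whose initial distributions may differ. Let the rows of $A$ be an orthonormal basis of the contrasts between segments. Then $\nu=(s-1)d$ and $T=(AVA^\top)^{-1/2}AS$, so that

$$
|T|^2=\min_{y\in\mathbb R^d}\sum_{i=1}^s(S_i-y)^\top V_i^{-1}(S_i-y). \tag{2}
$$

**(c) Within-chain comparison.** The statistic is that of (b), computed from nonoverlapping segments of one run. No gap between them is required. This case is considered for Method 1 only.

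Fix $v\ge1$ and $\kappa\ge1$. The output is called *informative*, an event denoted $\mathcal A(v,\kappa)$, if all eigenvalues of $J_1,\ldots,J_s$ are at least $v$ and within a factor $\kappa$ of one another. For Method 1 it is also required that every $C_i\succeq(m/\kappa)\mathrm{Id}$. This event can be checked from the categorical draws. When it holds for Method 1, the eigenvalues of $J_i$ are comparable to the number of switches between categories in segment $i$.

**Proposition 2.1 (Convolution).** *There are random vectors $R_1,\ldots,R_s$ with the following property, where $R_i$ is a function of the $i$th segment of $Z$ and of its own auxiliary randomness. Let $G_1,\ldots,G_s$ be independent standard normal vectors, independent of the runs and of the $R_i$. In any of cases (a)–(c), let $T^*$ be obtained from $T$ by replacing each $S_i$ with*

$$
V_i^{1/2}G_i+R_i
$$

*and leaving $V$ unchanged. Then there is a weight $\chi$, depending on the categorical draws, with $\mathbf 1_{\mathcal A(v,\kappa)}\le\chi\le\mathbf 1_{\mathcal A(v/2,2\kappa)}$ and*

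$$
\bigl|\mathrm E\bigl[\chi\{\mathbf 1(T\in B)-\mathbf 1(T^*\in B)\}\bigr]\bigr|
\le\varepsilon:=K\Bigl(\frac{1+H}{v}\Bigr)^{\gamma} \tag{3}
$$

*for every convex set $B\subset\{z:|z|\le a\}$. The constant $K$ depends only on $r,s,\kappa,a$, and $\gamma>0$ depends only on $r,s$. The $R_i$ do not depend on $q,v,\kappa$ or on the choice of statistic.*

The constants do not depend on the sampler, its state space, the run length or the batch length. The remainder is given explicitly in Equation (6).

### 2.4 Level and Power

The diagnostic is evaluated as follows.

1. Compute $S_i,C_i,J_i$ and $V_i$ for each segment.
2. If the output is not informative, report no verdict.
3. Otherwise *pass* if (2) is at most $\chi^2_{\nu,1-\alpha}$, and *reject* if it is larger.

Let $F_\nu(x;\Lambda)$ be the noncentral chi-squared distribution function. Below, $\varepsilon$ has the form (3), with $K$ also depending on the levels used.

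**Proposition 2.2 (Noncentral Chi-Squared Law).** *Let $\Lambda$ be the value of $|T|^2$ when each $S_i$ is replaced with $R_i$, and let $x=\chi^2_{\nu,1-\alpha}$. In cases (a)–(c),*

$$
\bigl|\mathrm E\bigl[\chi\{\mathbf 1(|T|^2\le x)-F_\nu(x;\Lambda)\}\bigr]\bigr|\le\varepsilon .
$$

*In particular, in cases (b) and (c),*

$$
\Pr(\mathrm{pass})\le1-\alpha+\varepsilon .
$$

*In case (a), the probability that the run is informative and its confidence region contains a given point is at most $1-\alpha+\varepsilon$.*

The next result identifies what the between-chain diagnostic measures. Fix a second level $\alpha'\in(0,1)$, and define the *coverage shortfall* of a single run by

$$
\delta=1-\alpha'-\sup_q\Pr\{\mathcal A(v/4,4\kappa)\text{ holds and the region of level }1-\alpha'\text{ contains }q\}.
$$

**Proposition 2.3 (Power and Coverage).** *In case (b), suppose that the runs are identically distributed, and put $\delta_*=\max(\delta-\varepsilon,0)$. For either method,*

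$$
\Pr(\mathrm{reject})\le\alpha+K_1\max(\delta,0)+\varepsilon, \tag{4}
$$

$$
\Pr(\mathrm{pass})\le\min\bigl\{1-\alpha-c_1\delta_*,\;K_2\exp(-c_2s\delta_*^2)\bigr\}+\varepsilon. \tag{5}
$$

*The positive constants $K_2,c_2$ depend only on $r,\kappa,\alpha,\alpha'$. The constants $K_1,c_1$ may also depend on $s$.*

Since $\alpha'$ is arbitrary, passing at the nominal rate at one level forces nearly nominal coverage of some fixed point at every level.

## 3 Examples

Three examples show that the conclusion of Proposition 2.1 cannot be strengthened by restricting the remainder, and that its two assumptions on the sampler are needed.

**Proposition 3.1 (Sharpness).** *Consider Method 1 in case (a), with $r=2$, $q=1/2$, $v=m/17$ and $\kappa=9$. There are sequences of samplers, informative with probability tending to one as $m\to\infty$, of each of the following kinds.*

1. *Given any distribution $\mathcal D$ on $\mathbb R$, the samplers are stationary and reversible, and $T$ converges to the convolution of $N(0,1)$ and $\mathcal D$.*
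2. *Given $0<\beta<1$, the samplers are reversible, and*
$$
\frac Hm\to\beta\log\frac{1+\beta}{1-\beta},\qquad
T\to N\Bigl(0,\frac{1-\beta^2}{1+\beta^2}\Bigr).
$$
3. *The samplers are stationary but not reversible, and $T$ has the limit in part 2.*

*Proof.* For part 1, let the state be $(\vartheta,X)$, where $\vartheta\sim\mathcal D$ never changes. At every step redraw $X$, choosing category 1 with probability $1/2+\vartheta/(2\sqrt m)$ truncated to $[1/4,3/4]$. Then

$$
C/m\to1/8,\qquad J/m\to1/16,\qquad V/m\to1/4.
$$

Given $\vartheta$, the limit of $T$ is $N(\vartheta,1)$.

For part 3, take the walk on the integers modulo 4 that steps up with probability $(1+\beta)/2$ and down otherwise. Let $\{0,1\}$ be category 1. Asymptotically half of the steps are switches, so $C,J,V$ have the limits above. The autocorrelation is $(-\beta^2)^j$ at lag $2j$ and zero at odd lags. The central limit theorem for finite irreducible chains, which holds from any start, gives the limit of $T$.

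For part 2, run the same walk on $\{-m,\ldots,m\}$ from $0$, rejecting steps that leave this set, and assign categories modulo 4. The categorical draws are those of the previous walk started at $0$. The new walk is reversible with $\Pi(z)\propto\{(1+\beta)/(1-\beta)\}^z$. Its entropy loss is $m\beta\log\{(1+\beta)/(1-\beta)\}+O(\log m)$. $\square$

In part 2 the limit of $H/v$ can be any positive number, yet the limiting coverage exceeds its nominal value. Thus $H=o(v)$ cannot be relaxed to $H\le cv$ for any $c>0$. For Method 1, the dividing line is an entropy loss proportional to the number of observed switches.

## 4 Discussion

For a reversible sampler with informative output and small entropy loss, the diagnostics of Section 2 have approximately a mixture of noncentral chi-squared distributions, whether or not the sampler has converged. They therefore err in the direction that Deonovic and Smith considered safe. An excess of rejections indicates that the reported error bars are too narrow. Under Method 1 this can be caused by memory that a first-order chain omits, as well as by poor mixing.

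The point covered in Proposition 2.3 need not be the true posterior probability vector. Runs that all miss the same mode can agree with one another, and no comparison of them will reveal it.

The constants are not computed and may grow quickly with $r$, $s$ and $\kappa$. Very rare categories violate the conditioning requirement and should be merged in advance. Statistics with a pooled variance estimate are not analyzed, nor is the within-chain version of Method 2. Starts with infinite relative entropy are excluded, as are systematic scans that are not reversible. On the other hand, the proof for Method 2 uses only $|U_k|\le1$, so it applies to any bounded vector function of the state.

## 5 SUPPLEMENTARY MATERIAL

Throughout, $K$ and $c$ denote positive constants with the dependence allowed in the statement being proved. The exponent $M$ depends only on $r$ and $s$. All three may change between occurrences.

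### 5.1 The Remainder

Let $Q$ be the stationary law of a batch $e=(Z_0,\ldots,Z_b)$, and write $x,y$ for its first and last states. For a function $w$ of a batch, $w^*$ denotes its value on the reversed batch, and $w$ is *even* if $w=w^*$. Reversibility says that $Q$ is invariant under reversal. The function $U$ is even.

The batches of a segment are $e_1,\ldots,e_m$, with endpoints $Y_k=Z_{kb}$. Let $\rho_k$ be the density of $Y_k$ with respect to $\Pi$. For even $w$ put

$$
\mu_w(x)=\mathrm E_Q[w\mid x],\qquad
N_w=\sum_{k=1}^m\Bigl\{w(e_k)-\frac{\mu_w(Y_{k-1})+\mu_w(Y_k)}2\Bigr\}.
$$

Let $D=U-\mu_U(x)$, $\bar D=(D+D^*)/2$ and $\iota(x)=\mathrm E_Q[D^{\otimes2}\mid x]$. The score and information of the segment are

$$
N=N_U=\sum_{k=1}^m\bar D(e_k),\qquad
I=\frac12\sum_{k=1}^m\{\iota(Y_{k-1})+\iota(Y_k)\}.
$$

Up to bounded end terms, $N$ is a martingale with predictable variation $I$. With an auxiliary standard normal vector $G'$, define

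$$
R=S-CJ^{-1}\bigl\{N+(J-I)_+^{1/2}G'\bigr\}, \tag{6}
$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. Put $R=0$ if $J$ is singular or undefined.

### 5.2 A Deletion Identity

For each segment $l$, let $g_l$ be an even function with values in $\mathbb R^p$ and $|g_l|\le\zeta$. Let $W$ be the sum of $g_l(e)$ over all segments $l$ and their batches $e$.

Single out one segment, with batches $e_1,\ldots,e_m$ and function $g$. Let $W^+$ be the value of $W$ when this segment is lengthened by two batches and later segments of the same run are postponed by two batches. Then $|W^+-W|\le4s\zeta$.

**Proposition 5.1 (Deletion).** *Let $w$ be real and even with $|w|\le1$, and let $F(z)=\exp(\mathrm i\theta^\top z)$. Then*

$$
\Bigl|\mathrm E\Bigl[\Bigl\{2N_w-\sum_{k=1}^mw(e_k)\Bigr\}F(W)
+\sum_{k=2}^{m+1}w(e_k)F\{W^+-2g(e_k)\}\Bigr]\Bigr|
\le5+3\sqrt H+6s\zeta|\theta|H. \tag{7}
$$

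For $w=1$, this says that adding two batches and then subtracting two copies of a randomly chosen batch nearly preserves the characteristic function.

*Proof.* Put $\phi=\exp(\mathrm i\theta^\top g)$. Write $F(W)=\Phi_{\le k}\Phi_{>k}$, where $\Phi_{>k}$ contains the factors that follow $Y_k$ in the same run. Define

$$
A_k(z)=\mathrm E[\Phi_{\le k}\mid Y_k=z],\qquad a_k=\rho_kA_k,\qquad
h_k(z)=\mathrm E[\Phi_{>k}\mid Y_k=z].
$$

The function $h_k$ is defined at every state by the transition kernel, and $|A_k|,|h_k|\le1$. On a batch, set

$$
\xi_k=\phi a_{k-1}(x)-a_k(y),\qquad \tau_k=\phi h_k(y)-h_{k-1}(x).
$$

Since $|\phi|=1$,

$$
\bar\phi\,\xi_k\tau_k
=\phi a_{k-1}(x)h_k(y)+\bar\phi a_k(y)h_{k-1}(x)
-a_{k-1}(x)h_{k-1}(x)-a_k(y)h_k(y).
$$

Multiply by $w$ and integrate with respect to $Q$. The first term gives $\mathrm E[w(e_k)F(W)]$. The last two give $-\mathrm E[\{\mu_w(Y_{k-1})+\mu_w(Y_k)\}F(W)]$.

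By reversal, the second term gives $\mathrm E_Q[w\bar\phi a_k(x)h_{k-1}(y)]$. This describes $k$ batches with weight $\phi$, one with weight $w\bar\phi$, and $m-k+1$ more with weight $\phi$. It therefore equals $\mathrm E[w(e_{k+1})F\{W^+-2g(e_{k+1})\}]$. Summing over $k$ shows that the left side of (7) is at most $\sum_{k=1}^m\mathrm E_Q|\xi_k\tau_k|$.

The term $k=m$ is at most 4. For the others write $\sigma=\rho_{k-1}(x)^{1/2}$ and $\sigma'=\rho_k(y)^{1/2}$, so that $\sigma^2Q$ is the law of $e_k$. The Markov property gives

$$
\alpha_k^2:=\mathrm E_Q\bigl[\sigma^2|\phi A_{k-1}(x)-A_k(y)|^2\bigr]
=\mathrm E|A_{k-1}(Y_{k-1})|^2-\mathrm E|A_k(Y_k)|^2,
$$

$$
\beta_k^2:=\mathrm E_Q\bigl[\sigma^2|\tau_k|^2\bigr]
=\mathrm E|h_k(Y_k)|^2-\mathrm E|h_{k-1}(Y_{k-1})|^2.
$$

Squared Hellinger distance is at most relative entropy, so

$$
\eta_k^2:=\mathrm E_Q(\sigma-\sigma')^2
\le\mathrm E\log\rho_{k-1}(Y_{k-1})-\mathrm E\log\rho_k(Y_k).
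$$

Hence $\sum\alpha_k^2\le1$, $\sum\beta_k^2\le1$ and $\sum\eta_k^2\le H$. Moreover,

$$
|\xi_k|\le\sigma^2|\phi A_{k-1}(x)-A_k(y)|+2\sigma|\sigma-\sigma'|+(\sigma'-\sigma)_+^2.
$$

The first two terms contribute at most $\alpha_k\beta_k+2\eta_k\beta_k$ to $\mathrm E_Q|\xi_k\tau_k|$. For the third, use

$$
\tau_k=-\phi\,\tau_{k+1}^*+\{\phi^2h_{k+1}(x)-h_{k-1}(x)\}.
$$

The values $h_{k+1}(x)$ and $h_{k-1}(x)$ are characteristic functions, from the same starting state, of sums that differ in at most $4s$ terms. The expression in braces is therefore at most $6s\zeta|\theta|$ in modulus.

By reversal, $\mathrm E_Q[\sigma'^2|\tau_{k+1}^*|^2]=\beta_{k+1}^2$. Since $(\sigma'-\sigma)_+^2\le\sigma'|\sigma-\sigma'|$, the third term contributes at most $\eta_k\beta_{k+1}+6s\zeta|\theta|\eta_k^2$. Summation and the Cauchy–Schwarz inequality give (7). $\square$

### 5.3 Martingale Bounds

**Proposition 5.2 (Information).** *Let $u\ge1+H$ and $\Delta=(1+H)/u$. There is a random variable $\Xi\ge0$ with $\mathrm E\Xi\le K$ such that in every segment, with $\mathcal E=K\sqrt\Delta\,(\operatorname{tr}I+u\Xi)$,*

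$$
\Bigl\|\sum_k(U_k-\hat p)\bar D(e_k)^\top-I\Bigr\|\le\mathcal E,\qquad
\sum_k|\bar D(e_k)|^2\le\operatorname{tr}I+\mathcal E,\qquad
I\preceq J+\mathcal E\,\mathrm{Id}. \tag{8}
$$

*Proof.* Write $X(x)$ for the category of state $x$. Let $\ell$ be any entry of

$$
D,\quad D\,\mathbf 1\{X(x)=j\},\quad D\mu_U(x)^\top,\quad D^{\otimes2}-\iota(x),\quad UD^\top-\iota(x).
$$

Then $|\ell|\le K$, $\mathrm E_Q[\ell\mid x]=0$ and $\mathrm E_Q[\ell^2\mid x]\le K\operatorname{tr}\iota(x)$. The exponential supermartingale for bounded differences gives

$$
\mathrm E\exp\Bigl\{\sqrt\Delta\,\Bigl|\sum_k\ell(e_k)\Bigr|-K\Delta\operatorname{tr}I\Bigr\}\le K. \tag{9}
$$

The actual law of the segment has density $\rho_0(Y_0)$ with respect to the stationary law. Consider also the law with density $\rho_m(Y_m)$. Under it, the reversed segment is a Markov chain with the original kernel, so (9) holds there with $\ell^*$ in place of $\ell$.

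The relative entropy of the actual law with respect to this second law is the entropy loss of the segment. By the variational inequality for relative entropy, the positive part of the exponent in (9) has actual expectation at most $K(1+H)$, for $\ell^*$ as well as for $\ell$. Let $\Xi$ be the sum of these finitely many positive parts divided by $1+H$. Then all the sums $\sum_k\ell(e_k)$ and $\sum_k\ell^*(e_k)$ are at most $K\sqrt\Delta(\operatorname{tr}I+u\Xi)$ in modulus.

The first two bounds in (8) follow by averaging forward and reversed sums. For the third, note that under either method $J$ is the average of $\sum_k\{U_k-\hat\beta(X(Y_{k-1}))\}^{\otimes2}$ and its reversed version. With $z=\mu_U(x)-\hat\beta(X(x))$, each summand satisfies

$$
(D+z)^{\otimes2}\succeq D^{\otimes2}+Dz^\top+zD^\top.
$$

The sums of the cross terms are linear combinations of the sums just bounded, with bounded coefficients because $|\hat\beta|\le1$. $\square$

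### 5.4 Integration by Parts

It may be assumed that $(1+H)/v$ is below a small constant, since otherwise (3) is trivial.

Using a smooth dyadic partition in $\sum_i\operatorname{tr}J_i$, choose $\chi=\sum_u\chi_u$ over $u=v/4,v/2,v,\ldots$, with $\mathbf 1_{\mathcal A(v,\kappa)}\le\chi\le\mathbf 1_{\mathcal A(v/2,2\kappa)}$. Each $\chi_u\ge0$ is a smooth function of the $J_i/u$ and, for Method 1, of the $C_i/m$. Its derivatives are bounded uniformly in $u$, and on its support the eigenvalues of $J_i/u$ lie in $[c,K]$. Only $u\le Km$ can contribute.

Fix such a $u$ and let $\Delta=(1+H)/u$. Put $t=m/\sqrt u$ for Method 1 and $t=\sqrt u$ for Method 2. Rescale by

$$
\mathsf s=\frac St,\qquad \mathsf n=\frac N{\sqrt u},\qquad
\mathsf C=\frac C{t\sqrt u},\qquad \mathsf J=\frac Ju,\qquad \mathsf I=\frac Iu.
$$

Then $V/t^2=\mathsf C\mathsf J^{-1}\mathsf C$.

Fix a segment $i$. In case (b), condition on the other runs and let $q$ be the value of $\hat p$ in one of them. Form a vector $W\in\mathbb R^p$ from the following coordinates, taken from segment $i$ in cases (a) and (b) and from all segments in case (c).

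- The *location* is $(S_i-mq)/t$ in cases (a) and (b), and $AS/t$ in case (c).
- The *score* is $\mathsf n$.
- The *slow coordinates* are $\hat p$, $\mathsf I$, and either $(n_{jl}/u)_{j<l}$ for Method 1 or $u^{-1}\sum_k(U_k-q)^{\otimes2}$ for Method 2.

Each coordinate is a sum of even functions of the batches. For $L\ge1$, call a smooth $F:\mathbb R^p\to\mathbb R$ *$L$-regular* if it vanishes outside the ball of radius $L$ and its derivatives of orders $0$ to $p+2$ are bounded by $L$.

**Proposition 5.3 (Integration by Parts).** *For every $L$-regular $F$,*

$$
\bigl|\mathrm E\bigl[\mathsf n_iF(W)-\mathsf C_i\nabla_{\mathsf s_i}F(W)-\mathsf I_i\nabla_{\mathsf n_i}F(W)\bigr]\bigr|\le KL^M\sqrt\Delta, \tag{10}
$$

*where $\nabla_{\mathsf s_i}$ acts through the location coordinate only.*

*Proof.* If $|q|>2$ in case (a), the location has norm at least $m/t\ge c\sqrt u$. The left side of (10) then vanishes unless $L\ge c\sqrt u$, in which case the bound is trivial. In all other situations the summands $g_l$ of $W$ are bounded by $\zeta=K/\sqrt u$.

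The Fourier transform of $F$ satisfies $\int(1+|\theta|)|\hat F(\theta)|\,d\theta\le KL^M$. The same is true of $F$ multiplied by a coordinate of $\hat p_i$. By Fourier inversion, (7) holds for these functions with right side $KL^M\sqrt{1+H}$. Here $H/\sqrt u\le\sqrt H$ has been used.

Apply (7) to $F$ with $w$ a coordinate of $U$. Apply it again with $w=1$ to $F$ multiplied by the same coordinate of $\hat p_i$. On subtraction the terms $S_iF(W)$ cancel, leaving

$$
\Bigl|\mathrm E\Bigl[2N_iF(W)+\sum_{k=2}^{m+1}(U_k-p_k^+)F\{W^+-2g(e_k)\}\Bigr]\Bigr|\le KL^M\sqrt{1+H},
$$

where $p_k^+=m^{-1}(\sum_{j=1}^{m+2}U_j-2U_k)$.

Replacing $p_k^+$ with $m^{-1}\sum_{j=2}^{m+1}U_j$ changes the sum by at most $KL$. The coefficients then sum to zero, so the constant term vanishes in a Taylor expansion about $W^+$. After expanding, move the gradient from $W^+$ to $W$ and shift the indices back to $1,\ldots,m$. The sum becomes $-2\mathcal K\nabla F(W)$, where

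$$
\mathcal K=\sum_{k=1}^m(U_k-\hat p_i)g(e_k)^\top.
$$

The total error in these steps is at most

$$
KL\Bigl\{1+\sum_k|g(e_k)|^2+\zeta\|\mathcal K\|\Bigr\}\mathbf 1(|W|\le L+K). \tag{11}
$$

Work on the event in (11), where $\operatorname{tr}I_i\le KLu$. The summands of the slow coordinates are nonnegative or positive semidefinite, so their norms sum to at most $KL$. Their block of $\mathcal K$ is therefore $O(L)$.

The location block contributes exactly $\sqrt u\,\mathsf C_i\nabla_{\mathsf s_i}F$ to $\mathcal K\nabla F$, and $\|\mathsf C_i\|\le KL$. Its squared summands add to at most $Ku/m\le K$ for Method 1, and to the trace of a slow coordinate for Method 2.

By (8), the score block is $\sqrt u\,\{\mathsf I_i+O(\sqrt\Delta(L+\Xi))\}$, and its squared summands add to at most $K(L+\Xi)$. Hence (11) has expectation at most $KL^M$. Division by $2\sqrt u$ gives (10). $\square$

### 5.5 Proof of proposition 2.1

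First it is checked that $\mathsf C$ and $\mathsf J$ are smooth functions of $W$ where $\chi_u>0$.

For Method 1, the fitted marginal covariance lies between $C/m$ and $\mathrm{Id}$. The condition $C\succeq m\,\mathrm{Id}/(2\kappa)$ therefore bounds all $r$ frequencies away from zero, and gives $1+\lambda\ge1/\kappa$ for the fitted eigenvalues. The matrix $\frac12\sum n_{jl}(f_j-f_l)^{\otimes2}$ has entries $m(1-\lambda)$ in the eigenbasis, so it lies between $2J$ and $4\kappa J$. Thus the number of switches is of order $u$. Furthermore,

$$
C=m\{\operatorname{diag}(\hat p)-\hat p^{\otimes2}\}-\frac14\sum_{j,l}n_{jl}(f_l-f_j)^{\otimes2},
$$

$$
J=\frac14\sum_{j,l}n_{jl}(f_l-f_j)^{\otimes2}-\sum_j\frac1{4n_j}\Bigl\{\sum_ln_{jl}(f_l-f_j)\Bigr\}^{\otimes2}.
$$

Since $u/m\le K$, these formulas express $\mathsf C$ and $\mathsf J$ as functions of $\hat p$ and the $n_{jl}/u$, with uniformly bounded derivatives near a fixed compact set. Functions of them are extended to $\mathbb R^p$ by a smooth cutoff equal to one near that set.

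For Method 2, $\mathsf C=\mathsf J$ equals a slow coordinate minus $z^{\otimes2}/m$, where $z$ is the location. Derivatives through $z^{\otimes2}/m$ carry a factor $1/m\le K\sqrt\Delta$. For both methods, therefore, (10) may be applied with $\mathsf C$ and $\mathsf J$ held fixed under $\nabla_{\mathsf s_i}$.

Now stack all segments. Where $\chi_u>0$, taking traces in the last bound of (8) gives $\operatorname{tr}I\le Ku(1+\Xi)$, and hence

$$
\|(\mathsf I-\mathsf J)_+\|\le K\sqrt\Delta\,(1+\Xi). \tag{12}
$$

Stopping the martingale associated with $N$ and applying Chebyshev's inequality gives $\Pr(|\mathsf n|>L,\ \operatorname{tr}\mathsf I\le K)\le K/L^2$.

Let $\tilde\chi$ be $\chi_u$ multiplied by two smooth cutoffs with values in $[0,1]$. The first equals one when $0\preceq\mathsf I\preceq\frac54\mathsf J$ and vanishes unless $-\mathsf J\preceq\mathsf I\preceq\frac32\mathsf J$. The second is a function of $\mathsf n/L$ that equals one when $|\mathsf n|\le L$ and vanishes when $|\mathsf n|\ge2L$. Then

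$$
\mathrm E(\chi_u-\tilde\chi)\le K(\sqrt\Delta+L^{-2}). \tag{13}
$$

Choose smooth functions $0\le\psi_-\le\mathbf 1_B\le\psi_+\le1$ that differ only within distance $L^{-1/2}$ of the boundary of $B$, with derivatives of order $j$ bounded by $KL^{j/2}$. Let $\psi(\mathsf s)$ be either $\psi_+(T)$ or $\psi_-(T)$, regarded as a function of $\mathsf s$ with $V$ fixed.

Put $\mathsf B=\mathsf C\mathsf J^{-1}$. With an independent standard normal $G$, define for $0\le\lambda\le1$

$$
\mathsf s_\lambda=\mathsf s-\lambda\mathsf B\mathsf n+\sqrt\lambda\,\mathsf B(2\mathsf J-\lambda\mathsf I)^{1/2}G.
$$

The matrix under the square root is uniformly positive definite where $\tilde\chi>0$. Differentiating the conditional Gaussian expectation gives

$$
\frac{d}{d\lambda}\mathrm E[\tilde\chi\,\psi(\mathsf s_\lambda)]
=\mathrm E\Bigl[\tilde\chi\Bigl\{-\mathsf n^\top\mathsf B^\top\nabla\psi
+\operatorname{tr}\bigl(\mathsf B(\mathsf J-\lambda\mathsf I)\mathsf B^\top\nabla^2\psi\bigr)\Bigr\}\Bigr]. \tag{14}
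$$

Condition on $G$ and apply (10) to each coordinate of $\tilde\chi\,\mathsf B^\top\nabla\psi(\mathsf s_\lambda)$, paired with the same coordinate of $\mathsf n$. These functions are $K(L+|G|)^M$-regular, uniformly in $\lambda$. In case (b) they are also regular uniformly in the other runs, because a bound on $|A\mathsf s|$ bounds every $|\mathsf s_i-\mathsf s_l|$.

The derivatives in $\mathsf s$ produce $\operatorname{tr}(\mathsf B\mathsf J\mathsf B^\top\nabla^2\psi)$. The derivatives in $\mathsf n$ produce $-\lambda\operatorname{tr}(\mathsf B\mathsf I\mathsf B^\top\nabla^2\psi)$, together with a term of size at most $KL^{-1/2}$ from the second cutoff. The trace terms cancel the trace in (14). Integrating over $G$ and $\lambda$,

$$
\bigl|\mathrm E[\tilde\chi\{\psi(\mathsf s)-\psi(\mathsf s_{\lambda=1})\}]\bigr|\le K(L^M\sqrt\Delta+L^{-1/2}). \tag{15}
$$

Given the runs, $\mathsf s_{\lambda=1}$ and $(V^{1/2}G+R)/t$ are both normal with mean $\mathsf s-\mathsf B\mathsf n$. Their covariances are

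$$
\mathsf B(2\mathsf J-\mathsf I)\mathsf B^\top\quad\text{and}\quad\mathsf B\{\mathsf J+(\mathsf J-\mathsf I)_+\}\mathsf B^\top.
$$

These are uniformly positive definite where $\tilde\chi>0$, and they differ by $\mathsf B(\mathsf I-\mathsf J)_+\mathsf B^\top$. By (12), the total variation distance between the two laws, weighted by $\tilde\chi$, has expectation at most $K\sqrt\Delta$.

Given the runs and $R$, the vector $T^*$ is normal with identity covariance. Since $B$ is convex and bounded, $\psi_+$ and $\psi_-$ differ on a set of volume at most $KL^{-1/2}$. Combining these facts with (13) and (15),

$$
\bigl|\mathrm E[\chi_u\{\mathbf 1(T\in B)-\mathbf 1(T^*\in B)\}]\bigr|\le K(L^M\sqrt\Delta+L^{-1/2}).
$$

The choice $L=\Delta^{-1/(4M)}$ makes the right side at most $K\{(1+H)/u\}^\gamma$ for some $\gamma>0$. Summation over the dyadic values of $u$ proves (3). $\square$

### 5.6 Proofs of propositions 2.2 and 2.3

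Given the runs and $R$, the variable $|T^*|^2$ is noncentral chi-squared with noncentrality $\Lambda$. The Poisson mixture representation of this law gives

$$
F_\nu(x;0)-\min(1,\Lambda)\le F_\nu(x;\Lambda)\le F_\nu(x;0)-c\min(1,\Lambda), \tag{16}
$$

with $c$ depending on $\nu$ and $x$. Proposition 2.2 follows by taking $B$ to be a ball in (3).

For Proposition 2.3, let $\mathcal A_i$ be the event $\mathcal A(v/2,2\kappa)$ for run $i$ alone. Define

$$
\omega_i(q)=\min\{1,|V_i^{-1/2}(R_i-mq)|^2\}\ \text{ on }\mathcal A_i,\qquad \omega_i(q)=1\ \text{ otherwise}.
$$

Apply Proposition 2.2 to one run, first with $(v/2,2\kappa)$ and then with $(v/4,4\kappa)$. By (16) and the definition of $\delta$,

$$
\inf_q\mathrm E\,\omega_i(q)\ge\delta_*,\qquad
\inf_q\mathrm E[\omega_i(q)\mathbf 1_{\mathcal A_i}]\le K\{\max(\delta,0)+\varepsilon\}. \tag{17}
$$

On the joint event $\mathcal A(v/2,2\kappa)$, formula (2) gives $\min(1,\Lambda)\le\sum_i\omega_i(q)$ for every $q$. Thus

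$$
\Pr(\mathrm{reject})\le\alpha+\sum_i\mathrm E[\omega_i(q)\mathbf 1_{\mathcal A_i}]+\varepsilon.
$$

The second part of (17) proves (4), after enlarging the constant in $\varepsilon$.

For (5), put $\omega_j'=\omega_{2j-1}(R_{2j}/m)$ for $j\le\lfloor s/2\rfloor$. These variables are independent and lie in $[0,1]$. Their means are at least $\delta_*$, by (17) and the independence of the runs.

On $\mathcal A(v/2,2\kappa)$, all eigenvalues of the $V_i$ are within a factor of one another that does not depend on $s$. Pairing the terms of (2) therefore gives $\Lambda\ge c\sum_j\omega_j'$, with $c$ independent of $s$. Hence

$$
\Pr(\mathrm{pass})\le\mathrm E\,F_\nu\Bigl(x;c\sum_j\omega_j'\Bigr)+\varepsilon,\qquad x=\chi^2_{\nu,1-\alpha}.
$$

The first bound in (5) follows from (16).

For the second, Chernoff's inequality shows that $\sum_j\omega_j'\ge\lfloor s/2\rfloor\delta_*/2$ except with probability at most $\exp(-\lfloor s/2\rfloor\delta_*/8)$. Lemma 8.1 of Birgé (2001) states that, for $z>0$,

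$$
F_\nu\bigl(\nu+\Lambda-2\sqrt{(\nu+2\Lambda)z};\,\Lambda\bigr)\le e^{-z}.
$$

Chebyshev's inequality gives $x\le\nu+\sqrt{2\nu/\alpha}$. Take $\Lambda=c\lfloor s/2\rfloor\delta_*/2$. If $\Lambda\ge2\sqrt{2\nu/\alpha}$, then, since $\nu\le sd$,

$$
F_\nu(x;\Lambda)\le\exp\Bigl\{-\frac{\Lambda^2}{16(\nu+2\Lambda)}\Bigr\}\le\exp(-c_2s\delta_*^2).
$$

Otherwise $s\delta_*^2$ is bounded by a constant independent of $s$, and the bound holds by the choice of $K_2$. $\square$
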